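\documentclass[11pt,a4paper]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[margin=1.15in]{geometry}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mmid}{;\,}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cone}{cone}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{observation}{Observation}
\theoremstyle{definition}
\newtheorem{example}{Example}

\begin{document}

\title{Optimal absolute value descriptions of polyhedral sets}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Hlad\'{\i}k and Hartman showed that a union of $m$ convex polyhedra in $\R^n$, each given by $q$ inequalities, can be described by $N=mq$ absolute value inequalities with $\lceil\log m\rceil$ additional variables. We show that, for fixed $n$ and $q$, the same number of variables allows a description with only $(1+o(1))\,nN/(2\log m)$ inequalities. For $2\leq n<q$ this is optimal, including the constant. More generally, for $2\leq n<q\leq nm$ and any number $k\geq\lceil\log m\rceil$ of additional variables, the worst-case number of inequalities is $\Theta(nN/(n+k)+\sqrt{nN})$. Further, we characterize the sets that need no additional variables and derive an exact formula for the number of variables needed by a given set. We also prove that, for every $n\geq3$, a set that is convex in each orthant may need $n$ additional variables, which matches the known upper bound.
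\end{abstract}


\section{Introduction}

Optimization problems with absolute values of the variables go back to Mangasarian~\cite{Man2007}. Their linear version was analysed by Hlad\'{\i}k and Hartman~\cite{HH}, and later for interval data in~\cite{Hla2025}. The central geometric result of~\cite{HH} is that absolute value inequalities can model any finite union of convex polyhedra. In this paper, we determine how large such a model has to be.

\paragraph{Notation}
We write $e$ for the all-ones vector and $e_i$ for the $i$-th unit vector. Logarithms are binary, and the constants hidden in $O(\cdot)$ and $\Theta(\cdot)$ are absolute. The functions $|\cdot|$ and $\sgn$ act on vectors by entries, with $\sgn(0)=1$. The orthant of $s\in\{\pm1\}^n$ is $\R^n_s=\{x\mmid s_ix_i\geq0\ \forall i\}$. For an index set $I$ and $\sigma\in\{\pm1\}^I$, put
$$
\pi_\sigma(z)\coloneqq\sum_{i\in I}(|z_i|-\sigma_iz_i).
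$$
This function is nonnegative, and it vanishes exactly when $\sigma_iz_i\geq0$ for all $i\in I$. A \emph{polyhedral set} is a finite union of closed convex polyhedra.

\paragraph{Absolute value descriptions}
Consider a system of $r$ inequalities
\begin{align}\label{desc}
Ax+Bz-D|x|-E|z|\leq b,\qquad D\geq0,\ E\geq0,
\end{align}
in variables $x\in\R^n$ and $z\in\R^k$. This is the canonical form used in~\cite{HH}. We call \eqref{desc} a \emph{description} of $M\subseteq\R^n$ with $k$ \emph{additional variables} if $M$ consists of those $x$ for which \eqref{desc} holds with some~$z$.

Let $m\geq2$ and
\begin{align}\label{union}
M=\bigcup_{i=1}^m\{x\in\R^n\mmid A^ix\leq b^i\},
\end{align}
where each $A^i$ has at most $q\geq1$ rows, and put $N\coloneqq mq$. By \cite[Thm.~2]{HH} and its proof, $M$ has a description with $\lceil\log m\rceil$ additional variables and at most $N$ inequalities, namely
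\begin{align}\label{hh}
A^ix-\pi_{\sigma^i}(z)e\leq b^i,\quad i=1,\dots,m.
\end{align}
Here $\sigma^1,\dots,\sigma^m$ are partial sign vectors such that every full sign vector extends exactly one of them. We are not aware of a later improvement of this result.

\paragraph{Results}
System \eqref{hh} has one row for each row of~\eqref{union}. We show that many polyhedra can share their rows, even without any further variables. For fixed $2\leq n<q$ and $m\to\infty$, Theorems~\ref{thmUpper} and~\ref{thmLower} give the following worst-case sizes.
\begin{center}
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{lll}
\hline
 & additional variables & inequalities\\
\hline
system \eqref{hh} & $\lceil\log m\rceil$ & $N$\\
optimum & $\lceil\log m\rceil$ & $(1+o(1))\,nN/(2\log m)$\\
optimum & $\lceil\log m\rceil\leq k=o(\sqrt{nN})$ & $(1+o(1))\,nN/(2k)$\\
optimum & $k\geq\sqrt{nN}$ & $\Theta(\sqrt{nN})$\\
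\hline
\end{tabular}
\end{center}
The saving concerns the dimensions of the system, not the number of its nonzero coefficients. We also determine the least number of additional variables for each individual set (Theorem~\ref{thmVar}), and its maximum over the sets that are convex in each orthant when $n\geq3$ (Theorem~\ref{thmOrth}).

\paragraph{Roadmap}
Section~\ref{ssRel} recalls related work. Section~\ref{sBasic} collects three tools. The number of inequalities is treated in Section~\ref{sIneq}, and the number of variables in Section~\ref{sVar}.

\subsection{Related work}\label{ssRel}

\paragraph{Disjunctive programming}
In mixed-integer formulations of a union of $m$ sets, $\lceil\log m\rceil$ is a folklore worst-case lower bound on the number of integer variables; see~\cite{HucVie}. From that paper we borrow the idea of labelling the alternatives by points on a parabola. A trade-off between variables and inequalities for the convex hull of two polytopes was proved in~\cite{ConDiS}. We impose no requirement on the strength of a relaxation.

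\paragraph{Sharing and counting}
Splitting a table into groups that use one common decoder is the classical method of Shannon and Lupanov in circuit synthesis~\cite{Lup1958,Sha1949}. Square-root bounds of a similar nature are known for memorization by ReLU networks~\cite{YunSra} and for CNF encodings~\cite{KraPrz}. Our lower bound adapts the transcendence degree argument that Fiorini, Rothvo\ss{} and Tiwary~\cite{FioRot} gave for linear extensions of polygons; see also~\cite{KwaSau,Pad2016}.

\paragraph{Interval linear inequalities}
Systems \eqref{desc} with $k=0$ describe exactly the solution sets of interval linear inequalities~\cite{Ger1981}. These sets are also used in program analysis~\cite{CheMin2009,CheMin2011}. They are convex in each orthant. The converse fails \cite[Ex.~1]{HH}, and a sufficient condition in terms of the unbounded directions of the boundary is given in \cite[Thm.~1]{HH}.


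\section{Basic properties}\label{sBasic}

\paragraph{Elimination of variables}
If we restrict $z$ to one orthant, then \eqref{desc} becomes linear in~$z$, and $z$ can be removed by the Fourier--Motzkin elimination. The elimination forms only nonnegative combinations of rows, so the coefficients of $|x|$ remain nonpositive. This gives the following.

\begin{observation}\label{obsElim}
A set described by \eqref{desc} is a union of $2^k$ sets, each of which has a description without additional variables. The coefficients of these descriptions lie in the field generated by the coefficients of~\eqref{desc}. If $D=0$, then these descriptions are linear systems.
\end{observation}

It is never useful to have more additional variables than inequalities.

\begin{proposition}\label{propKR}
If $M$ has a description with $r$ inequalities, then it has one with at most $r$ inequalities and at most $r$ additional variables.
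\end{proposition}

\begin{proof}
Among the descriptions with at most $r$ inequalities, take one with the least total number of inequalities and variables. It suffices to show that the columns of $B$ are linearly independent. Suppose that $B\zeta=0$ with $\zeta\neq0$, and replace $z$ by $z+\lambda\zeta$. Since $E\geq0$, the rows with $(E|\zeta|)_i=0$ do not change, and the left-hand sides of the other rows tend to $-\infty$ as $\lambda\to\infty$. If there are rows of the second kind, they can be deleted without changing~$M$. Otherwise the system is invariant under shifts along~$\zeta$, and a variable $z_j$ with $\zeta_j\neq0$ can be fixed at zero. Both cases contradict minimality.
\end{proof}

\paragraph{Conditional inequalities}
By a \emph{rule} we mean an implication
\begin{align}\label{rule}
\sgn(z_i)=\sigma_i\ \ \forall i\in I\quad\Longrightarrow\quad \ell(x,z,|z|)\leq0,
\end{align}
where $\ell$ is an affine function and $I$ may be empty. The term $|z_i|$ is \emph{bad} in this rule if $i\notin I$ and its coefficient in $\ell$ is positive. By adding the indices of the bad terms to~$I$, we can replace a rule with $p$ bad terms by $2^p$ rules with none.

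The next statement extends the device used in~\eqref{hh}.

\begin{proposition}\label{propRules}
Let $M\subseteq\R^n$, and suppose that $r$ rules without bad terms, in variables $x\in\R^n$ and $z\in\R^k$, have the following properties.
\begin{enumerate}
\item[(i)] If $(x,z)$ obeys all the rules, then $x\in M$.
\item[(ii)] There is a finite set $Z\subseteq(\R\setminus\{0\})^k$ such that for each $x\in M$ there are $z^0\in\R^k$ and $\zeta\in Z$ for which $(x,z^0+\lambda\zeta)$ obeys all the rules whenever $\lambda$ is large enough.
\end{enumerate}
Then $M$ has a description with $k$ additional variables and $r$ inequalities.
\end{proposition}

\begin{proof}
Replace each rule \eqref{rule} by the inequality
\begin{align}\label{ruleIneq}
\ell(x,z,|z|)-C\pi_\sigma(z)\leq0.
\end{align}
For large $C$, all absolute values have nonpositive coefficients, so the system has the form~\eqref{desc}. If the premise of \eqref{rule} holds, then $\pi_\sigma(z)=0$. Hence each solution obeys the rules and satisfies $x\in M$.

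Conversely, let $x\in M$ and $z=z^0+\lambda\zeta$ be as in~(ii). For large $\lambda$ we have $\sgn(z)=\sgn(\zeta)$, so $\ell$ and $\pi_\sigma$ are affine in~$\lambda$, with slopes depending only on $\zeta$ and on the rule. If the premise holds, then so does~\eqref{ruleIneq}. If it fails, then the slope of $\pi_\sigma$ is positive. Since $Z$ is finite, one constant $C$, independent of~$x$, makes the slope of the left-hand side of \eqref{ruleIneq} negative in all such cases. All the inequalities then hold for large~$\lambda$.
\end{proof}


\section{The number of inequalities}\label{sIneq}

Our main result is the following bound. The polyhedra in it may be unbounded, may overlap and may have different recession cones.

\begin{theorem}\label{thmUpper}
For each integer $k\geq\lceil\log m\rceil$, the set \eqref{union} has a description with at most $k$ additional variables and at most
\begin{align}\label{mainBound}
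\left(1+O\Big(\frac{n+\sqrt{k}}{k}\Big)\right)\frac{nN}{2k}+O\big(\sqrt{nN}+q\big)
\end{align}
inequalities.
\end{theorem}

In~\eqref{hh}, only the signs of $z$ carry information. We let the signs select a polyhedron as before, and we use the magnitudes of the same variables to store vectors $w^1,\dots,w^J\in\R^n$. One of these vectors is a translate of $x$ and the others vanish. An expression $\sum_j(f^j)^Tw^j$ can thus stand for inequalities of $J$ different polyhedra. Since a row has separate coefficients for $z_i$ and $|z_i|$, reversing the signs raises this number to~$2J$.

\begin{proposition}\label{propConstr}
Let $J\geq1$ be an integer and $h\coloneqq\lceil\sqrt{J}\rceil$. The set \eqref{union} has a description with at most $\max\{\lceil\log m\rceil,\,nJ+2h+6\}$ additional variables and at most
\begin{align}\label{constrBound}
\frac{N}{2J}+O\Big(\frac{N}{J^2}+nJ+\sqrt{N}+q\Big)
\end{align}
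inequalities.
\end{proposition}

\begin{proof}
The case $m=2$ is covered by~\eqref{hh}, and the case $M=\R^n$ is trivial. By repeating one polyhedron if necessary, we may assume that $m\geq4$ is even. This preserves $\kappa\coloneqq\lceil\log m\rceil$ and increases $N$ by at most~$q$. Put $k\coloneqq\max\{\kappa,\,nJ+2h+6\}$. We construct rules to which Proposition~\ref{propRules} applies.

\smallskip
\emph{Step 1: Normalization.}
We may assume that each polyhedron has exactly $q$ inequalities, none of which is $0^Tx\leq0$; missing ones are filled in by $0^Tx\leq1$. The complement of $M$ is open and nonempty, so it contains a point $x^0$ at which none of the inequalities is tight. Put $\bar x\coloneqq x-x^0$. After a positive scaling, each inequality reads $f^T\bar x\leq1$ or $f^T\bar x\leq-1$. Call the latter ones \emph{negative}. Since $x^0\notin M$, every polyhedron has a negative inequality. Sort the polyhedra by the number of negative inequalities and denote them, in this order, by
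$$
P^{0,1},\ P^{0,-1},\ P^{1,1},\ P^{1,-1},\ \dots,\ P^{m/2-1,1},\ P^{m/2-1,-1}.
$$

\smallskip
\emph{Step 2: Codes and groups.}
For $z\in\R^k$, write $s\coloneqq\sgn(z)$ and $t\coloneqq s_2$. The \emph{code} of $z$ is the integer $c\in\{0,\dots,2^{\kappa-1}-1\}$ whose binary digits, from the least significant one, are
$$
ts_3,\ ts_4,\ \dots,\ ts_\kappa,\ s_1,
$$
where the sign $1$ is read as the digit $0$ and the sign $-1$ as the digit~$1$. The vector $z$ will select the polyhedron~$P^{c,t}$.

Put $\kappa'\coloneqq\min\{\kappa-2,\lceil\frac12\log N\rceil\}$. The lowest $\kappa'$ digits form the \emph{low part} of a code, and the others form its \emph{high part}. The low part is determined by $\kappa'+1$ entries of $s$ and the high part by $\kappa-\kappa'$ entries. As $2^\kappa\leq2m\leq2N$, we have
\begin{align}\label{halves}
2^{\kappa'+1}+2^{\kappa-\kappa'}=O(\sqrt{N}).
\end{align}

Let $L\coloneqq2^{\min\{\kappa',2h\}}$. Cut the sequence $0,\dots,m/2-1$ into runs of length~$L$, and cut each run into \emph{groups} of length~$J$; the last piece may be shorter in both cases. The number $g$ of groups satisfies
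\begin{align}\label{groups}
g\leq\frac{m}{2J}+\frac{m}{2L}+1.
\end{align}
The position of $c$ in its group is $j(c)\coloneqq1+((c\bmod L)\bmod J)$, and the group starts with $c-j(c)+1$. Label the possible low parts by distinct numbers from $(0,\frac12]$, and do the same for the high parts. Let $\gamma_1(c)$ and $\gamma_2(c)$ be the labels of the low and the high part of $c-j(c)+1$. Since $L$ divides $2^{\kappa'}$, the values $j(c)$ and $\gamma_1(c)$ depend only on the low part of~$c$, and $\gamma_2(c)$ only on its high part. The pair $(\gamma_1(c),\gamma_2(c))$ has a constant value $(\gamma_1^G,\gamma_2^G)$ on each group~$G$, and distinct groups have distinct pairs.

Only the lowest $\min\{\kappa',2h\}$ digits vary within a group. Hence $G$ determines the value $s_1^G$ of $s_1$ and the value $\rho_i^G$ of $ts_i$ for $2h+2<i\leq\kappa$. For $i>\kappa$ we put $\rho^G_i\coloneqq1$.

Let $q'_G$ and $q''_G$ be the least and the greatest number of negative inequalities of a polyhedron $P^{c,t}$ with $c\in G$. By repeating negative inequalities and adding copies of $0^T\bar x\leq1$, we give each of these polyhedra exactly $q''_G$ negative and $q-q'_G$ other inequalities. They then have a common right-hand side $b^G$, that is,
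\begin{align}\label{common}
P^{c,t}=\{x\mmid F^G_{j(c),t}\,\bar x\leq b^G\},\qquad c\in G,\ t=\pm1,
\end{align}
where the matrices have $q_G\coloneqq q+q''_G-q'_G$ rows. For positions $j\leq J$ that do not occur in~$G$, put $F^G_{j,t}\coloneqq0$. The polyhedra are sorted, so the differences $q''_G-q'_G$ sum to at most~$q$, whence
\begin{align}\label{rows}
\sum_Gq_G\leq(g+1)q.
\end{align}

\smallskip
\emph{Step 3: The rules.}
Write $\lambda\coloneqq|z_1|$. We call the expressions $\lambda-|z_3|,\dots,\lambda-|z_k|$ \emph{registers}. The first $2h+4+nJ$ of them are denoted, in this order, by
$$
u_1,\dots,u_h,\quad v_1,\dots,v_h,\quad \alpha_1,\beta_1,\alpha_2,\beta_2,\quad\text{and the entries of } w^1,\dots,w^J\in\R^n.
$$
These are abbreviations, not new variables. If an entry of $w^j$ is $\lambda-|z_i|$, let the corresponding entry of the vector $\hat w^j_G$ be $z_2-\rho^G_iz_i$. Fix an injection $j\mapsto(j',j'')$ of $\{1,\dots,J\}$ into $\{1,\dots,h\}^2$, and put
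$$
p_l(\gamma)\coloneqq\gamma^2\lambda-2\gamma\alpha_l-\beta_l,\qquad l=1,2.
$$
We impose the following conditions, in which $c$ is the code of $z$ and $K$ is a large constant.
\begin{enumerate}
\item[(R1)] $|z_1|=|z_2|$, \ $s_i=s_2$ for all $i>\kappa$, \ and $c<m/2$.
\item[(R2)] $u\geq0$, $v\geq0$, and for all $j=1,\dots,J$,
$$
\pm w^j\leq u_{j'}e,\qquad \pm w^j\leq v_{j''}e,\qquad \pm(w^j-\bar x)\leq(\lambda-u_{j'}-v_{j''})e.
$$
\item[(R3)] For $j=j(c)$,
$$
\sum_{i\neq j'}u_i+\sum_{i\neq j''}v_i\leq0,\qquad \lambda\leq u_{j'}+v_{j''}.
$$
\item[(R4)] $p_1(\gamma_1(c))\leq0$ and $p_2(\gamma_2(c))\leq0$.
\item[(R5)] For each group $G$: if $s_1=s_1^G$, then
\begin{align}\label{shared}
\frac12\sum_{j=1}^J\sum_{\tau=\pm1}F^G_{j,\tau}\big(w^j+\tau\hat w^j_G\big)-b^G
\leq K\Big(p_1(\gamma_1^G)+p_2(\gamma_2^G)+e^T\bar x-\sum_{j=1}^Je^Tw^j\Big)e.
\end{align}
\end{enumerate}

\smallskip
\emph{Step 4: The number of rules.}
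A partial sign pattern is forbidden by one rule with the conclusion $1\leq0$. The codes $c\geq m/2$ form a union of at most $\kappa$ sets, each given by fixing some leading digits. Thus (R1) takes $O(k)=O(nJ+\sqrt N)$ rules. Condition (R2) takes $O(nJ)$ rules. Each inequality in (R3) and (R4) depends on only one part of the code. We list all patterns of the signs that determine this part, which takes $O(\sqrt N)$ rules by~\eqref{halves}.

In the first inequality of (R3), only $|z_1|$ can be bad. Each of the other inequalities in (R1)--(R4) contains at most four absolute values. So the bad terms in (R1)--(R4) can be removed at the cost of a constant factor.

The rules (R5) have no bad terms for large~$K$. Indeed, move everything in \eqref{shared} to the left. The vectors $\hat w_G^j$ are linear in~$z$. The registers $\alpha_l$ and $\beta_l$ have positive coefficients, and so do the entries of $w^j$ once $K$ is large. Hence $|z_1|$ is the only absolute value that can have a positive coefficient, and the sign of $z_1$ is fixed by the premise. By \eqref{groups} and~\eqref{rows}, condition (R5) takes at most $N/(2J)+N/(2L)+2q$ rules. Finally,
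$$
\frac NL\leq\frac{N}{4^h}+\frac{N}{2^{\kappa'}}\leq\frac{N}{4^h}+\max\{\sqrt N,4q\},
$$
and $4^{-h}=O(J^{-2})$. The total number of rules is therefore bounded by~\eqref{constrBound}.

\smallskip
\emph{Step 5: Property (i).}
Let $(x,z)$ obey the rules. By (R1), the code $c$ lies in some group~$G$; put $j\coloneqq j(c)$. By (R2) and (R3), all entries of $u$ and $v$ other than $u_{j'}$ and $v_{j''}$ vanish. Hence $w^i=0$ for $i\neq j$. The same conditions give $w^j=\bar x$.

By (R1), we have $z_2=t\lambda$ and $\rho_i^Gz_i=ts_iz_i=t|z_i|$ for all $i>2h+2$. Therefore $\hat w^i_G=tw^i$ for all~$i$, and the left-hand side of \eqref{shared} equals $F^G_{j,t}\bar x-b^G$. The right-hand side is nonpositive by~(R4), and the premise $s_1=s_1^G$ holds. By~\eqref{common}, $x\in P^{c,t}\subseteq M$.

\smallskip
\emph{Step 6: Property (ii).}
Let $x\in P^{c,t}$ and $j\coloneqq j(c)$. Let $s$ be the sign vector with code $c$ such that $s_2=t$ and $s_i=t$ for $i>\kappa$. For a parameter $\lambda$, prescribe the register values
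$$
u_{j'}=v_{j''}=\frac\lambda2,\qquad \alpha_l=\gamma_l(c)\lambda,\qquad \beta_l=-\gamma_l(c)^2\lambda,\qquad w^j=\bar x,
$$
and zero for all other registers. That is, put $z_i\coloneqq s_i\lambda$ for $i=1,2$ and $z_i\coloneqq s_i(\lambda-y_i)$ for $i\geq3$, where $y_i$ is the value prescribed for $\lambda-|z_i|$. Then $z=z^0+\lambda\zeta$, where $\zeta$ depends only on $(c,t)$ and satisfies $s_i\zeta_i\geq\frac12$ for all~$i$. For large $\lambda$, we have $\sgn(z)=s$, the registers take the prescribed values, and
$$
p_l(\gamma)=(\gamma-\gamma_l(c))^2\lambda.
$$
Conditions (R1), (R3) and (R4) are now immediate, and (R2) holds as soon as $|\bar x|\leq\frac\lambda2e$.

For the group containing~$c$, the computation of Step~5 reduces \eqref{shared} to $F^G_{j,t}\bar x\leq b^G$, which is true. For any other group, the right-hand side of \eqref{shared} is at least $K\delta\lambda e$, where $\delta>0$ is the least squared distance between the label pairs of two distinct groups. The left-hand side is affine in~$\lambda$. Its slopes are bounded by a constant $K_0$ that depends only on the matrices $F^G_{i,\tau}$, because the vectors $w^i$ do not depend on $\lambda$ and the entries of $\hat w^i_G$ have slopes $0$ or~$\pm2$. If $K>K_0/\delta$, then \eqref{shared} holds for all large~$\lambda$.
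\end{proof}

\begin{proof}[Proof of Theorem~\ref{thmUpper}]
If $k\leq100n$ or $N<n$, then $N$ is within the bound~\eqref{mainBound}, and we use~\eqref{hh}. Otherwise put
$$
J_0\coloneqq\Big\lfloor\frac{k-2\sqrt k-8}{n}\Big\rfloor,\qquad
J\coloneqq\min\big\{J_0,\lceil\sqrt{N/n}\,\rceil\big\}.
$$
Then $nJ_0\geq k-2\sqrt k-8-n\geq k/2$, so $J\geq1$. Further, $nJ+2\lceil\sqrt J\rceil+6\leq k$ and $nJ\leq2\sqrt{nN}$. We apply Proposition~\ref{propConstr}. If $J=J_0$, then
$$
\frac{N}{2J}\leq\left(1+O\Big(\frac{n+\sqrt k}{k}\Big)\right)\frac{nN}{2k},\qquad
\frac{N}{J^2}\leq\frac{4n}{k}\cdot\frac{nN}{k}.
$$
If $J<J_0$, then $N/J^2\leq N/J\leq\sqrt{nN}$. In both cases \eqref{mainBound} follows.
\end{proof}

\paragraph{Optimality}
A matching lower bound holds already for disjoint polytopes, and one set serves for all values of~$k$.

\begin{theorem}\label{thmLower}
Let $2\leq n<q$ and $m\geq2$. There is a union of $m$ polytopes in $\R^n$, each with $q$ facets, such that each of its descriptions with $k$ additional variables and $r$ inequalities satisfies
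$$
k\geq\lceil\log m\rceil,\qquad r\geq\frac{nN}{n+2k},\qquad r\geq\frac13\sqrt{nN}.
$$
\end{theorem}

\begin{proof}
Take an $n$-dimensional polytope with $q$ facets, for instance an iterated pyramid over a polygon. Place $m$ disjoint translates of it in the interior of the nonnegative orthant so that no facet hyperplane contains the origin. Write the $N$ facet inequalities as $a^Tx\leq\pm1$. A small perturbation of the vectors $a$ keeps the polytopes bounded, disjoint and inside the orthant, and it keeps each inequality facet-defining. We may therefore assume that the $nN$ entries of these vectors are algebraically independent over~$\mathbb{Q}$. Let $M$ be the union of the polytopes, and let \eqref{desc} describe~$M$.

The system
\begin{align}\label{posSys}
(A-D)x+Bz-E|z|\leq b,\quad x\geq0
\end{align}
describes $M$ as well. Each of its first $r$ rows has $n+2k+1$ coefficients, and each nonzero row can be scaled so that one of them is~$\pm1$. The field $\mathbb{F}$ generated by the scaled coefficients then has transcendence degree at most $r(n+2k)$ over~$\mathbb{Q}$.

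By Observation~\ref{obsElim} applied to~\eqref{posSys}, $M$ is a union of $2^k$ convex polyhedra defined over~$\mathbb{F}$. Each of them meets at most one of the polytopes, so $2^k\geq m$. Moreover, the boundary of $M$ is covered by finitely many hyperplanes defined over~$\mathbb{F}$. Each of the $N$ facets lies in one of these hyperplanes, so its vector $a$ belongs to~$\mathbb{F}^n$. Hence $nN\leq r(n+2k)$.

In view of Proposition~\ref{propKR}, we also get $nN\leq r(n+2r)$. Since $n\leq\sqrt{nN}$, the assumption $r<\frac13\sqrt{nN}$ would give $nN\leq(\frac13+\frac29)nN$, which is false.
\end{proof}

Let $r^*(n,m,q,k)$ be the least $r$ such that every set \eqref{union} has a description with at most $k$ additional variables and at most $r$ inequalities.

\begin{corollary}\label{corTrade}
Let $2\leq n<q$ and $k\geq\lceil\log m\rceil$. If $\min\{q,k\}\leq nm$, then
$$
r^*(n,m,q,k)=\Theta\Big(\frac{nN}{n+k}+\sqrt{nN}\Big).
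$$
If $n=o(k)$ and $k=o(\min\{nm,\sqrt{nN}\})$, then
$$
r^*(n,m,q,k)=(1+o(1))\frac{nN}{2k}.
$$
\end{corollary}

\begin{proof}
The lower bounds follow from Theorem~\ref{thmLower}. For the upper bounds, use \eqref{hh} if $k\leq n$ and Theorem~\ref{thmUpper} otherwise. The term $q$ in \eqref{mainBound} is absorbed, because $q=\frac{k}{nm}\cdot\frac{nN}{k}$, and because $q\leq\sqrt{nN}$ whenever $q\leq nm$.
\end{proof}

\begin{example}
For a union of $m$ triangles in the plane, system \eqref{hh} has $3m$ inequalities. With the same number of variables, $(3+o(1))\,m/\log m$ inequalities are sufficient and, in the worst case, necessary. With $O(\sqrt m)$ variables, $O(\sqrt m)$ inequalities suffice, and further variables do not improve this order.
\end{example}


\section{The number of variables}\label{sVar}

By Theorem~\ref{thmLower}, the number $\lceil\log m\rceil$ cannot be decreased in general. A particular set may need far fewer variables; the $2^n$ points with $|x|=e$ need none. Denote by $\nu(M)$ the least number of additional variables in a description of~$M$.

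Call a polyhedral set $S\subseteq\R^n$ \emph{plain} if it is convex in each orthant and has the following property:
\begin{quote}
(P)\quad If $S$ contains a half-line with direction $d$, then $x+d\in S$ for each $x\in S$ that lies in a common orthant with~$d$.
\end{quote}
Convex polyhedra are plain. Thus, for a nonempty polyhedral set $M$, we can define $\chi(M)$ as the least number of plain sets whose union is~$M$. The sufficiency parts of the next proof use the penalty terms of \cite[Thms.~1 and~2]{HH}.

\begin{theorem}\label{thmVar}
A polyhedral set has a description without additional variables if and only if it is plain. For every nonempty polyhedral set~$M$,
$$
\nu(M)=\lceil\log\chi(M)\rceil.
$$
\end{theorem}

\begin{proof}
``Only if.''
Let $S=\{x\mmid\varphi(x)\leq b\}$, where $\varphi(x)=Ax-D|x|$. The map $\varphi$ is linear on each orthant, so $S$ is convex there. If $p+\lambda d\in S$ for all $\lambda>0$, then $\varphi(p/\lambda+d)\leq b/\lambda$, and in the limit $\varphi(d)\leq0$. For $x\in S$ in a common orthant with $d$, we get $\varphi(x+d)=\varphi(x)+\varphi(d)\leq b$.

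``If.''
Let $S$ be plain. Each $S_s\coloneqq S\cap\R^n_s$ is a convex finite union of polyhedra, hence a convex polyhedron. Fix a linear system for it, taking $0^Tx\leq-1$ if $S_s=\emptyset$. For each $s$ and each inequality $a^Tx\leq\beta$ of this system, consider
\begin{align}\label{penal}
a^Tx-C\pi_s(x)\leq\beta.
\end{align}
A point $x$ that satisfies all these inequalities lies in $S_{\sgn(x)}$. It remains to show that, for large~$C$, inequality \eqref{penal} holds on each nonempty~$S_t$.

Write $S_t=\conv V+\cone W$ with finite sets $V\subseteq S_t$ and $W\subseteq\R^n_t$. As $\pi_s$ is linear on $\R^n_t$, it suffices to have $a^Tv-C\pi_s(v)\leq\beta$ for $v\in V$ and $a^Td-C\pi_s(d)\leq0$ for $d\in W$. A large $C$ ensures this for all generators at which $\pi_s$ is positive. If $\pi_s(v)=0$, then $v\in S_s$ and $a^Tv\leq\beta$. If $\pi_s(d)=0$, then $d\in\R^n_s$. In this case either $S_s=\emptyset$ and $a=0$, or $d$ is a recession direction of $S_s$ by~(P). Either way, $a^Td\leq0$.

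We turn to the formula. Observation~\ref{obsElim} and the first part give $\chi(M)\leq2^{\nu(M)}$. Conversely, let $\chi(M)\leq2^k$. Then $M$ is the union of sets $\{x\mmid A^\sigma x-D^\sigma|x|\leq b^\sigma\}$ with $D^\sigma\geq0$, indexed by $\sigma\in\{\pm1\}^k$ and not necessarily distinct. Consider the system
$$
A^\sigma x-D^\sigma|x|-\pi_\sigma(z)e\leq b^\sigma,\qquad\sigma\in\{\pm1\}^k.
$$
In any solution, $x$ lies in the set indexed by $\sgn(z)$. A point of the set indexed by $\sigma$ extends to a solution by $z=\lambda\sigma$ with large~$\lambda$. Hence $\nu(M)\leq k$.
\end{proof}

For instance, the set in \cite[Ex.~1]{HH} violates (P): it contains a half-line with direction $e_2$ and the point $(1,1)^T$, but not the point $(1,2)^T$. The formula also shows that minimizing the number of variables is intractable.

\begin{proposition}
Given a finite set $M\subseteq\Z^n$ as a list of points, it is NP-complete to decide whether $\nu(M)\leq2$.
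\end{proposition}

\begin{proof}
Join two points of $M$ by an edge if they lie in a common orthant. A subset of $M$ is plain exactly when it is independent in this graph. Thus $\nu(M)\leq2$ if and only if the graph is $4$-colorable, which is an NP-complete property~\cite{GarJoh}. Every graph on $\{1,\dots,m\}$ arises in this way. Let the first coordinate of the $i$-th point be~$i$. For each nonadjacent pair $i<j$, add a coordinate equal to $1$ at the $i$-th point, $-1$ at the $j$-th point and $0$ elsewhere.
\end{proof}

\paragraph{Sets convex in each orthant}
Such a set is a union of $2^n$ convex polyhedra, so $n$ additional variables suffice, as noted in~\cite{HH}. The example given there needs only one. We show that the bound $n$ is attained.

\begin{theorem}\label{thmOrth}
For every $n\geq3$, there is a polyhedral set $M\subseteq\R^n$ that is convex in each orthant and satisfies $\nu(M)=n$.
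\end{theorem}

\begin{proof}
\emph{Construction.}
Let $\Sigma$ arise from $\{\pm1\}^n$ by replacing the two vectors $(-1,1,\dots,1,\pm1)$ with the single vector $(-1,1,\dots,1,0)$. Split $\Sigma$ into $\Sigma^+$ and $\Sigma^-$ by the sign of the first entry. These parts have $2^{n-1}$ and $2^{n-1}-1$ elements, respectively. The \emph{level} $l(s)$ of $s\in\Sigma$ is the largest $l\in\{1,\dots,n\}$ such that $s_2,\dots,s_l\geq0$. Each part contains exactly one vector of level~$n$. We single out three vectors of level~$1$,
$$
a=(1,-1,\dots,-1,1),\qquad b=(1,-1,\dots,-1,-1),\qquad c=(-1,-1,1,\dots,1).
$$
Choose distinct numbers $\gamma_s>0$, $s\in\Sigma$, the two largest of which are $\gamma_a$ and~$\gamma_c$. For $1\leq i\leq\min\{l(s),n-1\}$, put
$$
d^i(s)\coloneqq
\begin{cases}
s_1e_1+e_2+\dots+e_i & \text{if } i<l(s),\\
s_1e_1+e_2+\dots+e_i-\gamma_se_{i+1} & \text{if } i=l(s).
\end{cases}
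$$
Let $C_s$ be the cone generated by these vectors, together with the following extra generators in three cases:
$$
a_2e_2,\dots,a_ne_n\ \text{ for } C_a,\qquad
-e_3,\dots,-e_n\ \text{ for } C_b,\qquad
-e_2\ \text{ for } C_c.
$$
Put $P_s\coloneqq s+C_s$ and $M\coloneqq\bigcup_{s\in\Sigma}P_s$. Every point of $P_s$ has its positive, negative and zero entries at the same places as~$s$. Hence the sets $P_s$ are disjoint, and the intersection of $M$ with any orthant is one of them. So $M$ is convex in each orthant and $\nu(M)\leq n$.

Suppose that $\nu(M)\leq n-1$. By Theorem~\ref{thmVar}, $M$ is the union of a family $\mathcal S$ of at most $2^{n-1}$ plain sets. We first record two facts about this family.

\smallskip
\emph{Fact 1. If $S\in\mathcal S$ contains a half-line with direction $d$, and $t\in\Sigma$ satisfies $d\notin C_t$ and $t_id_i\geq0$ for all~$i$, then $S\cap P_t=\emptyset$.}

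Indeed, for $x\in S\cap P_t$, property (P) puts the half-line $x+\lambda d$, $\lambda\geq0$, into~$M$. Being connected, the half-line lies in $P_t$, and so $d\in C_t$.

\smallskip
\emph{Fact 2. For each $s\in\Sigma$, there are $S(s)\in\mathcal S$ and $\eps>0$ such that $S(s)\cap P_s$ contains half-lines with all the directions
$$
y^i(s)\coloneqq\sum_{j=1}^i\eps^jd^j(s),\qquad 1\leq i\leq\mu\coloneqq\min\{l(s),n-1\}.
$$}

The nonempty sets $S\cap P_s$, $S\in\mathcal S$, are finitely many convex polyhedra covering~$P_s$, so their recession cones cover~$C_s$. One of these cones contains $y^\mu(s)$ for a sequence of values $\eps\to0^+$. Let $f^Ty\leq0$ be any of its defining inequalities. The first nonzero number among $f^Td^1(s),\dots,f^Td^\mu(s)$, if there is one, must be negative. Hence $f^Ty^i(s)\leq0$ for all $i$ and all small $\eps>0$, which proves Fact~2.

\smallskip
\emph{Claim 1. If $s\neq t$ lie in the same part of $\Sigma$ and $l(s)\geq l(t)$, then $S(s)\cap P_t=\emptyset$.}

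We have $l\coloneqq l(t)<n$. The vector $y\coloneqq y^l(s)$ satisfies $t_iy_i\geq0$ for all~$i$. Further, $|y_l|=\eps^l$, and the ratio $-y_{l+1}/|y_l|$ equals $0$ if $l(s)>l$ and $\gamma_s$ if $l(s)=l$. If $t\notin\{a,c\}$, then every $d\in C_t$ satisfies $-d_{l+1}=\gamma_t|d_l|$. If $t\in\{a,c\}$, then every $d\in C_t$ satisfies $-d_{l+1}\geq\gamma_t|d_l|$, and $\gamma_t>\gamma_s$. In both cases $y\notin C_t$, and Fact~1 applies.

\smallskip
Since $S(t)$ meets $P_t$, Claim~1 shows that the sets $S(s)$ are distinct within each part of~$\Sigma$. In particular, those with $s\in\Sigma^+$ exhaust~$\mathcal S$. As $a$ and $b$ have level~$1$, Claim~1 now yields
\begin{align}\label{mono}
P_a\subseteq S(a),\qquad P_b\subseteq S(b).
\end{align}

\emph{Claim 2. The set $S(a)$ misses $P_t$ for all $t\in\Sigma^-$, and $S(b)$ misses $P_t$ for all $t\in\Sigma^-\setminus\{c\}$.}

For $t\in\Sigma^-$ and $j\geq2$, the cone $C_t$ contains neither $e_j$ nor $-e_j$, with the only exception $-e_2\in C_c$. By~\eqref{mono}, we can apply Fact~1 to the extra generators of $C_a$ and~$C_b$. Consider $S(a)$ first. If $t_n\geq0$, use the direction~$e_n$. If $t_n=-1$, then $t\neq c$, and $t_j=-1$ for some $2\leq j\leq n-1$ because $(-1,1,\dots,1,-1)\notin\Sigma$; use~$-e_j$. Now consider $S(b)$. Since $(-1,1,\dots,1)\notin\Sigma$, each $t\in\Sigma^-\setminus\{c\}$ has $t_j\leq0$ for some $j\geq3$; use~$-e_j$.

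\smallskip
By the two claims, $S(a)$, $S(b)$ and the $2^{n-1}-2$ sets $S(t)$, $t\in\Sigma^-\setminus\{c\}$, are all distinct, so they too exhaust~$\mathcal S$. The sets $S(t)$ miss $P_c$ by Claim~1, and $S(a)$ misses it by Claim~2. Therefore $P_c\subseteq S(b)$, and $S(b)$ contains a half-line with direction~$-e_2$. But $b_2=-1$ and $-e_2\notin C_b$. Fact~1 gives $S(b)\cap P_b=\emptyset$, contrary to~\eqref{mono}.
\end{proof}


\section{Conclusion}

We showed that the additional variables of an absolute value system can select a polyhedron and store data at the same time. This led to descriptions of unions of polyhedra with the optimal number of inequalities, up to a factor $1+o(1)$ in a range that includes the minimum number of variables when the dimension is fixed. We also expressed the number of variables needed by a given set through a geometric covering number, and found its worst case for sets convex in each orthant in dimensions $n\geq3$.

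The following questions are not answered here.
\begin{itemize}
\item
\emph{Few polyhedra with many facets.}

If both $q$ and $k$ are much larger than $nm$, then the term $q$ in \eqref{mainBound} exceeds our lower bound. We do not know the right order in this range.
\item
\emph{The leading constant for unrestricted~$k$.}

When $k$ is of order $\sqrt{nN}$ or larger, Corollary~\ref{corTrade} gives $r^*$ only up to a constant factor.
\end{itemize}


\end{document}
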